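# A short proof of the weak maximum principle for mixed constraints under a constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the weak maximum principle of Andreani, de Oliveira, Pereira and Silva for optimal control problems with mixed equality constraints under a constant rank condition. Under their measurability, Lipschitz and uniform differentiability hypotheses, one change of control variable removes all the mixed constraints at once. Neither the maximum principle for full rank constraints nor a uniform inverse mapping theorem is invoked. The argument requires the Jacobian with respect to the unconstrained control to have an essentially bounded pseudo-inverse along the optimal process, and its rank to bound that of the whole Jacobian in a tube around the process. This rank may vary with time. Their theorems on linear constraints and on certain inequality constraints are recovered as consequences.

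*Keywords:* mixed constraints, weak maximum principle, constant rank, pseudo-inverse.

## 1. Introduction

When state and control are constrained jointly, the maximum principle requires a constraint qualification. The classical one asks that the Jacobian of the constraints with respect to the control have full rank, uniformly in time. Part of the control can then be eliminated. For non-smooth dynamics, this approach was developed by de Pinho & Vinter (1997) and de Pinho & Ilchmann (2002).

More general qualifications have followed. Clarke & de Pinho (2010) work under a bounded slope condition. Li & Ye (2016) combine calmness with a weak basic constraint qualification for autonomous problems. Both papers rest on necessary conditions for differential inclusions. Recently, Moreira & de Oliveira (2026) obtained the weak maximum principle as a limit of asymptotic conditions. They assume convex control sets and further compactness properties, and they do not derive the constant rank case.

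The constant rank qualification of Janin (1984) was brought to optimal control by Andreani *et al.* (2020). Their main result, Theorem 4.7, is a weak maximum principle for non-linear equality constraints whose gradients may be dependent. The only proof of it known to us is the original one. There, three lemmas built on a uniform inverse mapping theorem, together with an eigenvalue inequality of Weyl, express the redundant constraints as functions of the others. The redundant constraints are deleted. The remaining ones are handled by the full rank theorem of de Pinho & Ilchmann (2002), whose proof requires a second implicit function argument.

In this work both stages are replaced by a single step. Put the optimal process at the origin, let $h(x,u,v)=0$ be the constraint, and let $B^+$ be the pseudo-inverse of $B=\nabla_uh(0)$. We pass from the control $u$ to a new control $w$ by solving the contractive equation

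$$u=w+B^+[Bu-h(x,u,v)].$$

The solution satisfies $B^+h=B^+Bw$. The right-hand side already has the largest rank that the hypothesis allows for $h$. Hence, in the new variables, $h$ does not change when $x$ varies or when $w$ varies in $\ker B$. What remains is a problem without mixed constraints, and the multiplier of its control constraint $w\in\ker B$ gives the multiplier of $h$ explicitly. The only result from control theory that we use is the weak maximum principle without mixed constraints.

The tools are classical. The change of variable and the dimension count are adapted from the textbook proof of the rank theorem (Rudin, 1976, Theorem 9.32). Iterations with a fixed pseudo-inverse appear in Ben-Israel (1965). Andreani *et al.* (2020) themselves use a pseudo-inverse substitution for linear constraints, although not for non-linear ones. To handle an arbitrary closed control set we also use a quadratic penalty, as in McShane (1973); see also Haeser & Santos (2024).

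Section 2 fixes the setting and Section 3 contains two finite-dimensional lemmas. The theorem is proved in Section 4, and inequality constraints are added in Section 5.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The open and closed unit balls are $\mathbb B$ and $\bar{\mathbb B}$. Points of $\mathbb R^n\times\mathbb R^{k_u}\times\mathbb R^{k_v}$ are written $z=(x,u,v)$. Without a subscript, $\nabla$ is the Jacobian in all variables except time. The product of the Lebesgue and Borel $\sigma$-algebras is $\mathscr L\times\mathscr B$.

### 2.2. Basic definitions

A vector $\xi$ is a *proximal normal* to a closed set $S$ at $x\in S$ if, for some $M>0$, one has $\xi\cdot(y-x)\le M|y-x|^2$ for all $y\in S$. Limits of proximal normals at points of $S$ tending to $x$ form the *limiting normal cone* $N_S(x)$. The associated limiting subdifferential is denoted by $\partial$. We need the following standard rules (Rockafellar & Wets, 1998, Chapter 6; Clarke, 1983, Chapter 2).

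- The cone $N_S(x)$ depends only on $S$ near $x$, the multifunction $N_S$ has closed graph, and $N_{S\times S'}=N_S\times N_{S'}$. If $x$ minimizes a $C^1$ function $\gamma$ over $S$, then $-\nabla\gamma(x)\in N_S(x)$.
- If $\varphi$ is Lipschitz, the elements of $\operatorname{co}\partial\varphi$ are bounded in norm by its Lipschitz constant. If $Q$ and $\gamma$ are $C^1$, then

$$\operatorname{co}\partial(\varphi\circ Q)(y)\subset\nabla Q(y)^T\operatorname{co}\partial\varphi(Q(y)),\qquad \operatorname{co}\partial(\varphi+\gamma)=\operatorname{co}\partial\varphi+\nabla\gamma. \tag{2.1}$$

The *Moore–Penrose pseudo-inverse* of a matrix $B$ is $B^+=\lim_{s\downarrow0}(B^TB+sI)^{-1}B^T$, so it is a Borel function of $B$. The matrix $B^+B$ is the orthogonal projection onto $(\ker B)^\perp$, and $B^+BB^+=B^+$. For $B\ne0$, the least positive singular value of $B$ is $1/|B^+|$.

### 2.3. Problem statement

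We study the problem

$$\begin{array}{ll}\text{minimize}& l(x(0),x(1))\\ \text{subject to}& \dot x(t)=f(t,x(t),u(t),v(t))\ \text{ a.e. in }[0,1],\\ & g(t,x(t),u(t),v(t))\le0\ \text{ a.e. in }[0,1],\\ & h(t,x(t),u(t),v(t))=0\ \text{ a.e. in }[0,1],\\ & v(t)\in V(t)\ \text{ a.e. in }[0,1],\\ &(x(0),x(1))\in S,\end{array}\tag{P}$$

where $g$ and $h$ have $m_g$ and $m_h$ components. The problem without $g$ is called $(\mathrm P_=)$.

A *feasible process* is a triple $(x,u,v)$ satisfying the constraints, with $x\in W^{1,1}$ and $u,v$ measurable. A feasible process $\bar z=(\bar x,\bar u,\bar v)$ is a *weak local optimal process* if, for some $\varepsilon>0$, it has least cost among the feasible processes lying a.e. in

$$T_\varepsilon(t)=(\bar x(t)+\varepsilon\bar{\mathbb B})\times(\bar u(t)+\varepsilon\bar{\mathbb B})\times\big((\bar v(t)+\varepsilon\bar{\mathbb B})\cap V(t)\big).$$

### 2.4. Basic hypotheses

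Following Andreani *et al.* (2020), we assume the conditions below for some $\varepsilon>0$. Pointwise requirements are imposed for almost every $t$.

**(H1)** The cost $l$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**(H2)** Each $f(\cdot,z)$ is measurable, and $f(t,\cdot)$ is $k_f(t)$-Lipschitz on $\bar z(t)+\varepsilon\bar{\mathbb B}$, with $k_f\in L^1$.

**(H3)** Each $(g,h)(\cdot,z)$ is measurable, $(g,h)(t,\cdot)$ is $C^1$ on $\bar z(t)+\varepsilon\bar{\mathbb B}$, and $g(\cdot,\bar z(\cdot))\in L^\infty$. There are $k_{g,h}>0$ and an increasing function $\theta$, with $\theta(s)\downarrow0$ as $s\downarrow0$, such that for $z,z'$ in that ball

$$|\nabla(g,h)(t,\bar z(t))|\le k_{g,h},\qquad|\nabla(g,h)(t,z)-\nabla(g,h)(t,z')|\le\theta(|z-z'|).$$

**(H4)** The graph of $V$ is $\mathscr L\times\mathscr B$ measurable, and $(\bar v(t)+\varepsilon\bar{\mathbb B})\cap V(t)$ is closed.

**(H5)** The endpoint set $S$ is closed.

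If $z(\cdot)$ is measurable and $|z(t)-\bar z(t)|<\varepsilon$, then $(f,g,h)(t,z(t))$ is measurable in $t$, as one sees by approximating $z$ with simple functions. Taking difference quotients gives the same for $\nabla(g,h)(t,z(t))$.

### 2.5. An auxiliary result from the literature

The next theorem concerns problems with no mixed constraints. We use it in the form recorded in Andreani *et al.* (2020, Theorem 2.1).

**Theorem 2.1** (de Pinho & Vinter, 1995). Suppose that $g$, $h$ and $u$ are absent from (P). Let $(\bar x,\bar v)$ be a weak local optimal process at which (H1), (H2), (H4) and (H5) hold. Then there are $\eta\ge0$, $p\in W^{1,1}$ and $\zeta\in L^1$, with $\eta+\|p\|_\infty\neq0$, such that

$$(-\dot p(t),\zeta(t))\in\operatorname{co}\partial_{x,v}\{p(t)\cdot f\}(t,\bar x(t),\bar v(t)),\qquad\zeta(t)\in\operatorname{co}N_{V(t)}(\bar v(t))\quad\text{a.e.},$$

$$(p(0),-p(1))\in N_S(\bar x(0),\bar x(1))+\eta\,\partial l(\bar x(0),\bar x(1)).$$

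## 3. Auxiliary technical results

The first lemma constructs the change of control variable.

**Lemma 3.1.** Let $h:\varepsilon\mathbb B\to\mathbb R^m$ be a $C^1$ function of $z=(x,u,v)$, with $h(0)=0$ and $\nabla h(0)=[A\ \ B\ \ C]$. Assume that

$$|B^+(\nabla_uh(z)-B)|\le\tfrac12\quad\text{and}\quad1+|B^+\nabla h(z)|\le L\qquad\text{for all }z\in\varepsilon\mathbb B,$$

and put $\delta=\varepsilon/(2L+1)$. Then there is a $(2L+1)$-Lipschitz $C^1$ map

$$Q:\delta\mathbb B\to\varepsilon\mathbb B,\qquad Q(y)=(x,U(y),v)\quad\text{for }y=(x,w,v),$$

with the following properties, where $e=h\circ Q$:

(a) $Q(0)=0$ and $\nabla U(0)=[-B^+A\ \ \ I\ \ -B^+C]$;

(b) if $\operatorname{rank}\nabla h(Q(y))\le\operatorname{rank}B$, then $\ker\nabla e(y)=\mathbb R^n\times\ker B\times\mathbb R^{k_v}$.

*Proof.* Let

$$\Phi(y,u)=w+B^+[Bu-h(x,u,v)].$$

This map is $C^1$ on an open set containing the convex set $\delta\mathbb B\times2L\delta\bar{\mathbb B}$. On the latter, the assumptions give

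$$|\Phi(y,u)-\Phi(y',u')|\le L|y-y'|+\tfrac12|u-u'|. \tag{3.1}$$

Since $\Phi(0,0)=0$, each $\Phi(y,\cdot)$ is a contraction of $2L\delta\bar{\mathbb B}$ into itself. Its fixed point is

$$U(y)=\lim_j u_j,\qquad u_0=0,\quad u_{j+1}=\Phi(y,u_j). \tag{3.2}$$

We have $U(0)=0$, and $U$ is $2L$-Lipschitz by (3.1). Hence $Q$ is $(2L+1)$-Lipschitz and maps $\delta\mathbb B$ into $\varepsilon\mathbb B$. As $I-\nabla_u\Phi$ is invertible, the ordinary implicit function theorem shows that the continuous solution $U$ is $C^1$. Since $\nabla_u\Phi(0,0)=0$, we get $\nabla U(0)=\nabla_y\Phi(0,0)$, which proves (a).

Multiplying $U(y)=\Phi(y,U(y))$ by $B^+B$ gives $B^+e(y)=B^+Bw$. Therefore

$$B^+\nabla e(y)=[\,0\ \ \ B^+B\ \ \ 0\,].$$

Thus $\ker\nabla e(y)$ is contained in $\mathbb R^n\times\ker B\times\mathbb R^{k_v}$, a subspace of codimension $\operatorname{rank}B$. In the situation of (b), its own codimension is

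$$\operatorname{rank}\nabla e(y)\le\operatorname{rank}\nabla h(Q(y))\le\operatorname{rank}B,$$

so the two subspaces coincide. □

The second lemma is needed only because the rank condition will be imposed at points with $v\in V(t)$, and not on a whole ball.

**Lemma 3.2.** Let $V\subset\mathbb R^k$ be compact, and let $e$ be a $C^1$ map on a neighbourhood of $V$ with $\nabla e=0$ on $V$. Put $W=\{v\in V:e(v)=0\}$. Then $N_W(v)\subset N_V(v)$ for all $v\in W$.

*Proof.* As $N_V$ has closed graph, it suffices to consider a proximal normal $\xi$ to $W$ at $v$. For $M$ large, the function $\gamma(w)=M|w-v|^2-\xi\cdot(w-v)$ is positive on $W\setminus\{v\}$. Let $v_j$ minimize $\gamma+j|e|^2$ over $V$. Comparison with $v$ shows that the minimum is at most $0$. Hence $\gamma(v_j)\le0$ and $e(v_j)\to0$, which forces $v_j\to v$. The penalty term has zero gradient on $V$, so $-\nabla\gamma(v_j)\in N_V(v_j)$. In the limit, $\xi\in N_V(v)$. □

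## 4. Problems with mixed equality constraints

Throughout this section, $\bar z$ is a feasible process of $(\mathrm P_=)$ and

$$\nabla h(t,\bar z(t))=[A(t)\ \ B(t)\ \ C(t)],$$

the blocks corresponding to $x$, $u$ and $v$.

### 4.1. The non-linear case

We first recall the hypothesis of Andreani *et al.* (2020, Definition 4.2).

**Definition 4.1.** The *constant rank condition* (CRC) holds at $\bar z$ if there are $K,\varepsilon>0$ and a set $J_0\subset\{1,\dots,m_h\}$ of $r$ indices such that, for almost every $t$, $\operatorname{rank}B(t)=r$ and

(i) the matrix $\Gamma(t)$ formed by the rows of $B(t)$ indexed by $J_0$ satisfies $\det(\Gamma(t)\Gamma(t)^T)\ge K$;

(ii) for all $i\notin J_0$ and $z\in T_\varepsilon(t)$, the family $\{\nabla h_j(t,z)\}_{j\in J_0\cup\{i\}}$ has rank $r$.

Only the following consequence of CRC will be used.

**Definition 4.2.** The *rank bound condition* (RB) holds at $\bar z$ if there are $c,\varepsilon>0$ such that, for almost every $t$, $|B(t)^+|\le c$ and

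$$\operatorname{rank}\nabla h(t,z)\le\operatorname{rank}B(t)\quad\text{for all }z=(x,u,v)\in\bar z(t)+\varepsilon\mathbb B\text{ with }v\in V(t).$$

**Lemma 4.1.** Under (H3), CRC implies RB.

*Proof.* The $r$ singular values of $\Gamma(t)$ are at most $\kappa=\max\{1,k_{g,h}\}$, and their product is at least $\sqrt K$. So each is at least $\sigma=\sqrt K\kappa^{-m_h}$. Decrease $\varepsilon$ until $\theta(\varepsilon)<\sigma$. Then the gradients $\nabla h_j(t,z)$, $j\in J_0$, are independent on $\bar z(t)+\varepsilon\mathbb B$. By (ii) they span the row space of $\nabla h(t,z)$ when $v\in V(t)$. At such points, $\operatorname{rank}\nabla h(t,z)=r\le\operatorname{rank}B(t)$.

Taking $z=\bar z(t)$ shows that $B(t)$ and $\Gamma(t)$ have the same rank, hence the same kernel. For $d$ orthogonal to this kernel, $|B(t)d|\ge|\Gamma(t)d|\ge\sigma|d|$. Thus $|B(t)^+|\le1/\sigma$. □

**Remark 4.1.** This proof treats each $t$ separately, and it uses only (i) and the linear dependence of the families in (ii). These two properties therefore imply RB even when $J_0$ and $r$ depend on $t$.

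The CRC case of the next theorem is Theorem 4.7 of Andreani *et al.* (2020). The constant $M$ in their multiplier estimate can be taken to be $c/k_{g,h}$.

**Theorem 4.1.** Let $\bar z$ be a weak local optimal process of $(\mathrm P_=)$ at which (H1)–(H5) hold. Suppose that CRC, or more generally RB, holds at $\bar z$. Then there are $\eta\ge0$, $p\in W^{1,1}([0,1];\mathbb R^n)$, $\mu\in L^1([0,1];\mathbb R^{m_h})$ and $\zeta\in L^1([0,1];\mathbb R^{k_v})$ such that

(i) $\eta+\|p\|_\infty\ne0$;

(ii) $(-\dot p(t),0,\zeta(t))\in\operatorname{co}\partial_{x,u,v}\{p(t)\cdot f+\mu(t)\cdot h\}(t,\bar z(t))$ a.e.;

(iii) $\zeta(t)\in\operatorname{co}N_{V(t)}(\bar v(t))$ a.e.;

(iv) $(p(0),-p(1))\in N_S(\bar x(0),\bar x(1))+\eta\,\partial l(\bar x(0),\bar x(1))$.

In addition, $|\mu(t)|\le c\,k_f(t)|p(t)|$ a.e., where $c$ is the constant in RB.

*Proof.* By Lemma 4.1 we may assume RB. Choose $\varepsilon$ so small that optimality, the basic hypotheses and RB all hold with this radius, and $c\,\theta(\varepsilon)\le\frac12$. We disregard the null set of exceptional times.

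*Step 1: change of variable.* Lemma 3.1 applies to $h(t,\bar z(t)+\cdot)$ with $L=2+ck_{g,h}$. It gives maps $Q_t$ and $e_t$ on a ball $\delta\mathbb B$ that does not depend on $t$. Define the compact sets

$$V_0(t)=(V(t)-\bar v(t))\cap\tfrac\delta2\bar{\mathbb B},\qquad W(t)=\{v\in V_0(t):e_t(0,0,v)=0\},$$

both of which contain $0$. Since $Q_t$ leaves $v$ unchanged, RB and Lemma 3.1(b) give

$$\ker\nabla e_t(x,w,v)=\mathbb R^n\times\ker B(t)\times\mathbb R^{k_v}\quad\text{whenever }(x,w,v)\in\delta\mathbb B,\ v\in V_0(t).$$

This has two consequences. First, if $w\in\ker B(t)$ and $v\in W(t)$, then $s\mapsto e_t(sx,sw,v)$ has zero derivative on $[0,1]$ and vanishes at $s=0$. Hence

$$e_t=0\quad\text{on }\ \delta\mathbb B\cap\big(\mathbb R^n\times\ker B(t)\times W(t)\big). \tag{4.1}$$

Second, $\nabla_ve_t(0,0,v)=0$ on $V_0(t)$, so Lemma 3.2 yields

$$N_{W(t)}(0)\subset N_{V_0(t)}(0)=N_{V(t)}(\bar v(t)). \tag{4.2}$$

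*Step 2: a problem without mixed constraints.* Put

$$\phi(t,x,w,v)=f\big(t,\bar z(t)+Q_t(x-\bar x(t),w,v)\big)$$

when the argument of $Q_t$ lies in $\delta\mathbb B$, and $\phi=0$ otherwise. Consider

$$\begin{array}{ll}\text{minimize}& l(x(0),x(1))\\ \text{subject to}&\dot x(t)=\phi(t,x(t),w(t),v(t))\ \text{ a.e. in }[0,1],\\ &(w(t),v(t))\in\ker B(t)\times W(t)\ \text{ a.e. in }[0,1],\\ &(x(0),x(1))\in S.\end{array}\tag{4.3}$$

If $y(\cdot)$ is measurable with values in $\delta\mathbb B$, the iterates (3.2) are measurable in $t$, and so is $Q_t(y(t))$. Hence $\phi$ is measurable in $t$. Likewise $e_t(0,0,v)$ is measurable in $t$ and continuous in $v$, so the closed-valued multifunction $\ker B(t)\times W(t)$ has an $\mathscr L\times\mathscr B$ measurable graph. Moreover, $\phi(t,\cdot)$ is $(2L+1)k_f(t)$-Lipschitz on $(\bar x(t),0,0)+\delta\mathbb B$. Thus (4.3) satisfies (H1), (H2), (H4) and (H5) at its feasible process $(\bar x,0,0)$.

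Let $(x,w,v)$ be feasible for (4.3), with $y(t)=(x(t)-\bar x(t),w(t),v(t))\in\delta\mathbb B$ a.e. By (4.1), $\bar z(t)+Q_t(y(t))$ is a feasible process of $(\mathrm P_=)$. It lies in $T_\varepsilon(t)$ and has the same trajectory $x$. Therefore $(\bar x,0,0)$ is a weak local optimal process of (4.3).

*Step 3: the multipliers.* Theorem 2.1 provides $\eta$ and $p$ satisfying (i) and (iv), and integrable functions $\omega$ and $\zeta$ such that, almost everywhere,

$$(-\dot p,\omega,\zeta)\in\operatorname{co}\partial_{x,w,v}\{p\cdot\phi\}(t,\bar x,0,0),\qquad\omega\in(\ker B)^\perp,\qquad\zeta\in\operatorname{co}N_{W}(0).$$

Here and below the dependence on $t$ is left implicit. Condition (iii) follows from (4.2).

Define the measurable function

$$\mu=-(B^+)^T\omega.$$

Since $\omega\perp\ker B$, we have $B^T\mu=-\omega$. By (2.1) and Lemma 3.1(a), for almost every $t$ there is a vector $\xi=(\xi_x,\xi_u,\xi_v)\in\operatorname{co}\partial_{x,u,v}\{p\cdot f\}(t,\bar z)$ with

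$$(-\dot p,\omega,\zeta)=\big(\xi_x-A^T(B^+)^T\xi_u,\ \ \xi_u,\ \ \xi_v-C^T(B^+)^T\xi_u\big).$$

In particular $\xi_u=\omega$, and so

$$(-\dot p,0,\zeta)=\xi+[A\ \ B\ \ C]^T\mu.$$

By the sum rule in (2.1), this is (ii). Finally, $|\mu|\le c|\xi_u|\le c\,k_f|p|$, which also shows that $\mu\in L^1$. □

**Remark 4.2.** If the rank bound holds on the whole ball $\bar z(t)+\varepsilon\mathbb B$, then $e_t(0,0,\cdot)$ vanishes identically. In that case $W(t)=V_0(t)$, and Lemma 3.2 can be omitted. The proof in Andreani *et al.* (2020) uses the rank condition on a whole ball, although their definition imposes it only on $T_\varepsilon(t)$. Lemma 3.2 lets us prove their theorem as stated. The next example shows that the distinction matters when constraints are deleted.

**Example 4.1.** Minimize $x(1)$ subject to $\dot x=-v$, $x(0)=0$, $v\in V=\{0,1,\frac12,\frac13,\dots\}$ and

$$h_1=u=0,\qquad h_2=\int_0^vs^2\sin^2(\pi/s)\,ds=0.$$

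The zero process is the only feasible one. Since $\nabla h_2=0$ for $v\in V$, CRC holds with $J_0=\{1\}$, and Theorem 4.1 applies. If $h_2$ is deleted, the controls $v\equiv1/j$ become feasible and have cost $-1/j$, so local optimality is lost.

### 4.2. The linear case

For $h=A(t)x+B(t)u+C(t)v-b(t)$, Theorem 4.1 of Andreani *et al.* (2020) assumes, besides (H1)–(H5), that for almost every $t$ the ranges of $A(t)$ and $C(t)$ lie in that of $B(t)$ and the positive singular values of $B(t)$ are at least a constant $k_B>0$. These conditions say that $\operatorname{rank}\nabla h=\operatorname{rank}B(t)$ and $|B(t)^+|\le1/k_B$. Their result, including its estimate $|\mu|\le k_B^{-1}k_f|p|$, is therefore a case of Theorem 4.1 above.

## 5. Problems with mixed equality and inequality constraints

For completeness we also deduce Theorem 5.1 of Andreani *et al.* (2020), using their slack variables. Let $I_a(t)$ be the set of indices $i$ with $g_i(t,\bar z(t))=0$, let $I_c(t)$ be its complement, and put $G(t)=\operatorname{diag}\{-g_i(t,\bar z(t))\}$. An index set written as a superscript selects rows.

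**Definition 5.1.** CRC holds for (P) at $\bar z$ if there are $K,\varepsilon>0$ and, for almost every $t$, sets $J_1(t)\subset I_a(t)$ and $J_2(t)\subset\{1,\dots,m_h\}$ such that

(i) $\det(\Gamma(t)\Gamma(t)^T)\ge K$, where, with derivatives taken at $(t,\bar z(t))$,

$$\Gamma(t)=\begin{bmatrix}\nabla_ug^{I_c(t)}&G^{I_c(t)}(t)\\ \nabla_ug^{J_1(t)}&0\\ \nabla_uh^{J_2(t)}&0\end{bmatrix};$$

(ii) at every point of $T_\varepsilon(t)$, adjoining to $\{\nabla h_j\}_{j\in J_2(t)}$ any one of the vectors $\nabla g_i$, $i\in I_a(t)\setminus J_1(t)$, or $\nabla h_i$, $i\notin J_2(t)$, gives a family of rank $|J_2(t)|$.

The original definition also restricts the cardinalities of these index sets. We do not need those restrictions.

**Theorem 5.1.** Let $\bar z$ be a weak local optimal process of (P) at which (H1)–(H5) and CRC hold. Then there are $\eta\ge0$, $p\in W^{1,1}$ and $\lambda,\mu,\zeta\in L^1$ satisfying (i)–(iv) of Theorem 4.1, with $p\cdot f+\lambda\cdot g+\mu\cdot h$ in place of $p\cdot f+\mu\cdot h$. Moreover, for some $M>0$, almost every $t$ and all $i$,

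$$\lambda_i(t)\le0,\qquad\lambda_i(t)g_i(t,\bar z(t))=0,\qquad|(\lambda(t),\mu(t))|\le Mk_{g,h}k_f(t)|p(t)|.$$

*Proof.* We may take $J_1$ and $J_2$ measurable. Indeed, for each of the finitely many constant pairs $(J_1,J_2)$, the inclusion $J_1\subset I_a(t)$ and condition (i) define a measurable set of times. The set where (ii) fails is the projection on $[0,1]$ of an $\mathscr L\times\mathscr B$ set, and such projections are Lebesgue measurable (Castaing & Valadier, 1977, Theorem III.23). At each $t$, choose the first admissible pair.

Let $\Delta(t)$ be the diagonal matrix with ones at the indices in $J_1(t)$ and zeros elsewhere. Replace the mixed constraints by

$$\psi(t,z,a,s)=\big(g(t,z)+G(t)a+\Delta(t)s,\ h(t,z)\big)=0,$$

where $(u,a)$ is unconstrained and $(v,s)\in V(t)\times\mathbb R^{m_g}_+$. Put $\bar a=(1,\dots,1)$. If $|a-\bar a|\le1$, $s\ge0$ and $\psi=0$, then $g\le0$. So $(\bar z,\bar a,0)$ is a weak local optimal process of the new problem, which inherits (H1)–(H5).

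Along this process, $\Gamma(t)$ consists of rows of $\nabla_{u,a}\psi$. Call their index set $R(t)$. Every other row of $\nabla\psi$ has the form $(\nabla g_i,0,0)$ or $(\nabla h_i,0,0)$, with $i$ as in (ii). Adjoining it to the rows indexed by $R(t)$ therefore gives a dependent family whenever $z\in T_\varepsilon(t)$. By Remark 4.1, RB holds for $\psi$. Theorem 4.1 then gives a multiplier $\nu$ for $\psi$ with $|\nu|\le c\,k_f|p|$.

By the proof of Lemma 4.1, along the optimal process the rows indexed by $R(t)$ form a basis of the row space of $\nabla\psi$, and $\Gamma^+$ is essentially bounded. Hence there is a unique $(\lambda,\mu)$, vanishing outside $R(t)$, with $\nabla\psi^T(\lambda,\mu)=\nabla\psi^T\nu$. Its components in $R(t)$ are $(\Gamma^+)^T(\nabla_{u,a}\psi)^T\nu$. It is thus measurable and bounded by a constant multiple of $|\nu|$. By (2.1), it may replace $\nu$ in the adjoint inclusion.

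The $(x,u,v)$ components of that inclusion give the required adjoint inclusion for (P). The $a$ component gives $G\lambda=0$, and the $s$ component gives $\Delta\lambda\in N_{\mathbb R_+^{m_g}}(0)$. Hence $\lambda_i=0$ on $I_c(t)$ and $\lambda_i\le0$ on $J_1(t)$. On $I_a(t)\setminus J_1(t)$ we have $\lambda_i=0$ by construction. □

## 6. Concluding remarks

Under (H1)–(H5) and the constant rank condition, a change of control variable reduces a problem with mixed equality constraints to one with pure control constraints. The same substitution serves for full rank, linear and non-linear constant rank constraints, and dependence among the constraints is dealt with by the dimension count in Lemma 3.1(b).

Andreani *et al.* (2020) end by asking whether, in the non-linear case, the rank needs to be constant in time. Remark 4.1 and Theorem 4.1 show that it does not, provided the determinant bound remains uniform. For inequality constraints, Theorem 5.1 keeps their requirement that redundant gradients be spanned by gradients of equality constraints. General dependence among active inequalities is not treated here.
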